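# Optimal and nearly optimal constants for the density maximum of a weighted sum of chi-square variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bobkov, Naumov and Ulyanov determined the maximum of the density of a positively weighted sum of central chi-square variables up to two absolute constants, about $0.013$ and $1.129$. We prove that the best upper constant is $2^{-3/4}$ and that the best lower constant lies between $0.274$ and $0.2749$. For a slightly different normalization both best constants are found exactly. The upper bounds also hold for non-central variables, and they give the optimal constant in the density estimate for the squared norm of a Gaussian element of a Hilbert space.

## 1 Introduction

The probabilities that two Gaussian measures assign to a ball can be compared once the density of a squared Gaussian norm is under control. Such comparisons are used in bootstrap theory and in high-dimensional limit theorems. Let $Y$ be a Gaussian element of a Hilbert space, with any mean and with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, where $\lambda_2>0$. Götze, Naumov, Spokoiny and Ulyanov [1] proved that the density $g$ of $\|Y\|^2$ satisfies

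$$\sup_x g(x)\le c\,(A_1A_2)^{-1/4},\qquad A_j=\sum_{k\ge j}\lambda_k^2, \tag{1}$$

with an absolute constant $c$. Bobkov, Naumov and Ulyanov [2, Theorem 1] showed that one may take $c=2/\sqrt\pi$. For centred $Y$ in finite dimension they also reversed (1), with the constant $1/(4e^2\sqrt{2\pi})$. Their two bounds differ by a factor greater than 83.

Chasapis, Singh and Tkocz [3] extended these bounds to sums of gamma variables, keeping the chi-square constants of [2] as their starting point. Choudhary and Kuchibhotla [4] estimated concentration functions for weights of either sign. Zhilova [5, Theorem 7.1 and Remark 7.2] lowered the constant $2/\sqrt\pi$ and improved the non-central upper bound of [2]; we make no numerical comparison with her constants. We know of no earlier improvement of the lower constant. Related extremal problems are solved in [6], for the entropy, and in [7], for the density at the mean of a sum of exponential variables.

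In this paper we find the best upper constant, and we determine the best lower constant to three decimal places (Theorem 1). The two bounds then differ by a factor of about $2.17$, and no factor below $2.16$ is possible. We do not obtain a closed form for the best lower constant. After a small change of normalization, however, both best constants are explicit (Theorem 2). Theorem 3 gives a finer upper bound which allows arbitrary shifts.

The main tool is Lemma 1, which reduces both estimates to families with two parameters. Varying the weights and exploiting the shape of gamma convolutions is an idea that goes back at least to the work on distribution functions by Székely and Bakirov and their predecessors, see [8]. Here the shape information concerns the third derivative of the density and comes from a theorem of Kwaśnicki [9].

## 2 Main results

Let $Z_1,\dots,Z_n$ be independent standard normal variables, $n\ge2$, and put

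$$W_0=\lambda_1Z_1^2+\dots+\lambda_nZ_n^2,\qquad \lambda_1\ge\dots\ge\lambda_n>0 .$$

The sums $A_j$ are as in (1), with $A_3=0$ if $n=2$. We write $M(\eta)$ for the essential supremum of the density of a random variable $\eta$.

**Theorem 1.** *One has*

$$0.274\,(A_1A_2)^{-1/4}<M(W_0)\le 2^{-3/4}(A_1A_2)^{-1/4}. \tag{2}$$

*Equality holds on the right if and only if $n=2$ and $\lambda_1=\lambda_2$. The left inequality fails for some weights if $0.274$ is replaced by $0.2749$.*

The next theorem uses the quantity

$$D=A_1^2-\lambda_1^4=(A_1+\lambda_1^2)A_2,$$

which lies between $A_1A_2$ and $2A_1A_2$.

**Theorem 2.** *One has*

$$\frac1{2\sqrt\pi}\,D^{-1/4}<M(W_0)\le\frac{3^{1/4}}2\,D^{-1/4}, \tag{3}$$

*and both constants are optimal.*

**Remark.** Since $\operatorname{Var}(W_0)=2A_1$, it follows that $M^2(W_0)\operatorname{Var}(W_0)>1/(2\pi)$. Thus the density of $W_0$ always has a higher peak than the normal density with the same variance. The general inequality used in [2, Lemma 1] has $1/12$ in place of $1/(2\pi)$.

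For $a\in\mathbf R^n$ put $W_a=\sum_k\lambda_k(Z_k-a_k)^2$.

**Theorem 3.** *For every $a\in\mathbf R^n$,*

$$M(W_a)\le\frac12\Big(\lambda_1^2\lambda_2^2+(\lambda_1+\lambda_2)^2A_3+4A_3^2\Big)^{-1/4}\le\frac12\Big(\sum_{j<k}\lambda_j^2\lambda_k^2\Big)^{-1/4}. \tag{4}$$

*Both inequalities are equalities when $n=2$ and $a=0$. The upper bounds in (2) and (3) hold for $W_a$, and the best constant in (1) is $c=2^{-3/4}$.*

## 3 Auxiliary results

Throughout, the terms of a sum of random variables are independent, and $Z$ is standard normal. The variable $G_\alpha$ has density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, $x>0$, and $G_0=0$. Put

$$Y_{\beta,v}=\beta G_{v/\beta^2}-v/\beta\quad(\beta>0),\qquad Y_{0,v}=\sqrt v\,Z .$$

These variables have mean zero and variance $v$.

The functional $M$ does not increase when an independent variable is added. It is lower semicontinuous under weak convergence, being the supremum of $\mathbf P(\eta\in I)/|I|$ over open intervals $I$. For $\beta^2\le v/2$, the characteristic function of $Y_{\beta,v}$ is bounded in modulus by $(1+vt^2/2)^{-1}$. Fourier inversion therefore gives

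$$M(G_{1/2}+Y_{\beta,v})\to M(G_{1/2}+Y_{0,v})\qquad(\beta\to0,\ v>0). \tag{5}$$

We use the following case of [9, Corollary 1.2].

**(B)** *Let $p$ be a smooth density of an infinitely divisible law, possibly with a Gaussian component. Suppose that its Lévy measure is $\nu(y)\,dy$ on $(0,\infty)$, with $y\nu(y)$ completely monotone. Then $p^{(j)}$ changes sign exactly $j$ times, for every $j$.*

**Lemma 1.** *Let $\gamma,L>0$. Let $\xi$ be a finite sum of variables $\beta_kG_{1/2}$ with $0<\beta_k\le L$, and let $v=\operatorname{Var}(\xi)>0$. Then*

$$\inf_{0\le\beta\le L}M(G_\gamma+Y_{\beta,v})\le M(G_\gamma+\xi)\le\sup_{0\le u\le v}M(G_\gamma+Y_{L,u}+Y_{0,v-u}).$$

**Proof.** The characteristic function of $Y_{\beta,v}$ is $e^{vk_\beta(t)}$, where

$$k_\beta(t)=\mathbf E\,\frac{e^{it\beta G_2}-1-it\beta G_2}{(\beta G_2)^2},\qquad k_0(t)=-\frac{t^2}2 .$$

The function $k_\beta(t)$ is continuous in $\beta\ge0$, with $\operatorname{Re}k_\beta\le0$ and $|k_\beta(t)|\le t^2/2$.

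Fix $\sigma>0$. For a nonnegative measure $\rho$ of mass $v$ on $[0,L]$, let $p_\rho$ be the density with characteristic function

$$(1-it)^{-\gamma}\exp\Big\{-\frac{\sigma^2t^2}2+\int k_\beta(t)\,\rho(d\beta)\Big\}.$$

Up to a shift, the density of $G_\gamma+\xi+\sigma Z$ is of this form. Each $p_\rho$ is positive and real analytic, and it tends to zero at $\pm\infty$ together with its derivatives. Statement (B) applies, because

$$y\nu(y)=\gamma e^{-y}+\int_{(0,L]}\beta^{-2}e^{-y/\beta}\rho(d\beta).$$

In particular $p_\rho$ has a unique point of maximum. By Fourier inversion, $M(\rho)=\max p_\rho$ is weakly continuous in $\rho$, so it attains its minimum and its maximum.

*Step 1: the first variation.* Fix $\rho$, write $p=p_\rho$, and let $x_0$ be its mode. Put

$$g(y)=\frac{p(x_0-y)-p(x_0)}{y^2},\qquad g(0)=\frac{p''(x_0)}2,\qquad \Psi(\beta)=\mathbf E\,g(\beta G_2).$$

The function $g$ is continuous on $[0,\infty)$, negative on $(0,\infty)$, and tends to zero at infinity.

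Let $\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon v\delta_\beta$. Fourier inversion gives $p_{\rho_\varepsilon}=p+\varepsilon\dot p+O(\varepsilon^2)$ uniformly, with $\dot p$ bounded and continuous. Since $p'(x_0)=0$, it also gives $\dot p(x_0)=v\Psi(\beta)-\int\Psi\,d\rho$. The mode of $p_{\rho_\varepsilon}$ tends to $x_0$, and hence

$$M(\rho_\varepsilon)=M(\rho)+\varepsilon\Big(v\Psi(\beta)-\int\Psi\,d\rho\Big)+o(\varepsilon).$$

Thus a minimizing $\rho$ is concentrated on the points where its function $\Psi$ is least on $[0,L]$. A maximizing $\rho$ is concentrated on the points where $\Psi$ is greatest.

*Step 2: for $c<0$, the set $\{y>0:g(y)<c\}$ is an interval, possibly empty.* Suppose it is not. After decreasing $c$ slightly, the function

$$H(y)=p(x_0-y)-p(x_0)-cy^2$$

has the signs $-,+,-$ at three increasing positive points. Since $H(0)=H'(0)=0$, the mean value theorem gives the same pattern for $H'$, and then for $H''$. So there are $x_1<x_2<x_3$ with

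$$p''(x_1)<2c,\qquad p''(x_2)>2c,\qquad p''(x_3)<2c .$$

A positive function vanishing at infinity cannot be concave on a half-line. Hence $p''$ is positive somewhere to the left of $x_1$ and somewhere to the right of $x_3$. As $p''$ vanishes at $\pm\infty$, the derivative $p'''$ has at least five sign changes. This contradicts (B).

*Step 3: if $0\le s_1<s_2<s_3$, then*

$$\Psi(s_2)<\max\{\Psi(s_1),\Psi(s_3)\}. \tag{6}$$

This is a standard variation diminishing argument, cf. [10]. Suppose first that $s_1>0$, and put $c=\Psi(s_2)<0$. The set $\{y>0:g(y)<c\}$ is nonempty and bounded, so by Step 2 it is an interval $(y_1,y_2)$. Choose $C_1,C_3>0$ so that

$$w(y)=C_1e^{(1/s_2-1/s_1)y}+C_3e^{(1/s_2-1/s_3)y}$$

equals $1$ at $y_1$ and at $y_2$. This is possible because one term decreases and the other increases. By strict convexity of $w$, the product $(g-c)(w-1)$ is nonnegative on $(0,\infty)$ and is not identically zero. Therefore

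$$0<\int_0^\infty(g-c)(w-1)\,ye^{-y/s_2}\,dy=C_1s_1^2\big(\Psi(s_1)-c\big)+C_3s_3^2\big(\Psi(s_3)-c\big),$$

which proves (6). By continuity, the non-strict form of (6) holds for $s_1=0$ as well. For the strict form, take $s\in(0,s_2)$ and note that

$$\Psi(s_2)<\max\{\Psi(s),\Psi(s_3)\}\le\max\{\Psi(0),\Psi(s_3)\}.$$

By (6), $\Psi$ has exactly one point of minimum on $[0,L]$, and its maximum can be attained only at $0$ or $L$. So a minimizing $\rho$ is a point mass, and a maximizing $\rho$ is concentrated on $\{0,L\}$. Consequently there are $\beta\in[0,L]$ and $u\in[0,v]$, depending on $\sigma$, such that

$$M(G_\gamma+Y_{\beta,v}+\sigma Z)\le M(G_\gamma+\xi+\sigma Z)\le M(G_\gamma+Y_{L,u}+Y_{0,v-u}).$$

The middle term is at most $M(G_\gamma+\xi)$. Let $\sigma\to0$ along a sequence on which $\beta$ converges. Lower semicontinuity then gives both assertions. $\square$

The following classical estimates (cf. [11]) are used in both directions. As usual, $\psi=\Gamma'/\Gamma$.

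**Lemma 2.** *Let $b=\alpha-1/2>0$. Then*

$$\psi(\alpha)\ge\log b+\frac1{24\alpha^2},\qquad b\log b-b-\log\Gamma(\alpha)\ge-\frac12\log(2\pi)+\frac1{24\alpha}.$$

*The second inequality also holds for $b=0$.*

**Proof.** We have

$$\psi(\alpha)-\log b=\int_0^\infty e^{-bt}\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)dt .$$

Since $y+y^3/6\le\sinh y\le ye^y$, the bracket is at least $te^{-t/2}/24$. This gives the first inequality. For the second, integrate the first from $\alpha$ to infinity and use Stirling's formula. $\square$

The next lemma contains the lower bounds.

**Lemma 3.** *Let $v>0$, $0\le\beta\le1$ and $\beta^2\le2v$, and put $m=M(G_{1/2}+Y_{\beta,v})$. Then*

$$4\pi^2m^4\,v(v+1)>1, \tag{7}$$

$$4\pi^2m^4\,v(v+\tfrac12)>0.8901 . \tag{8}$$

**Proof.** The bounds for $m$ obtained below depend only on $v$, so by (5) we may assume $\beta>0$. Put $\alpha=v/\beta^2\ge1/2$ and $b=\alpha-1/2$. The density of $G_{1/2}+\beta G_\alpha$ at the point $\beta y$ equals

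$$\frac{y^b}{\sqrt{\pi\beta}\,\Gamma(\alpha)}\int_{-\pi/2}^{\pi/2}\cos^{2b}\phi\;e^{-y(\cos^2\phi+\beta\sin^2\phi)}\,d\phi .$$

Let $\zeta$ take values in $(-\pi/2,\pi/2)$ and have finite differential entropy $h(\zeta)$. Put $\ell=\beta+(1-\beta)\mathbf E\cos^2\zeta$. Jensen's inequality gives $\log\int e^{F}\ge h(\zeta)+\mathbf EF(\zeta)$. Apply it with $y=b/\ell$, or with $y\downarrow0$ if $b=0$. Together with Lemma 2 this yields

$$\log m\ge-\frac12\log(2\pi^2\beta)+\frac1{24\alpha}+h(\zeta)-b\big(\log\ell-\mathbf E\log\cos^2\zeta\big). \tag{9}$$

We make two choices of $\zeta$.

*Proof of (7).* Define $\theta\in(0,1)$ by $v=\theta^2/(1-\theta)$, and put $N=2v/(\theta\beta)$. Then

$$\frac{\alpha\beta}N=\frac\theta2,\qquad\frac\alpha{N^2}=\frac{1-\theta}4,$$

so that $N>1$. Let $\zeta$ have density $\cos^{N-1}\phi/B(\frac12,\frac N2)$. Then $\ell=(N+\beta)/(N+1)$ and

$$d(N):=-\mathbf E\log\cos^2\zeta=\psi\big(\tfrac{N+1}2\big)-\psi\big(\tfrac N2\big)=\int_0^\infty e^{-Nt}\big(1+\tanh\tfrac t2\big)\,dt .$$

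From $x-x^3/3\le\tanh x\le x$ we get

$$\frac1N+\frac1{2N^2}-\frac1{4N^4}\le d(N)\le\frac1N+\frac1{2N^2}.$$

It follows that $\log\ell+d(N)\le N^{-2}+\beta/N$, and that

$$\log B\big(\tfrac12,\tfrac N2\big)-\frac12\log\frac{2\pi}N=\frac12\int_N^\infty\Big(d(s)-\frac1s\Big)ds\ge\frac1{4N}-\frac1{24N^3}.$$

Hence

$$h(\zeta)=\log B\big(\tfrac12,\tfrac N2\big)+\frac{N-1}2\,d(N)\ge\frac12\log\frac{2\pi e}N-\frac1{2N^2}.$$

Substituting in (9), we obtain

$$\log m\ge\frac12\log\frac e{\pi\beta N}-\frac\alpha{N^2}-\frac{\alpha\beta}N=\frac12\log\frac\theta{2\pi v}+\frac{1-\theta}4 .$$

Therefore

$$4\pi^2m^4v(v+1)\ge(\theta^2+1-\theta)e^{1-\theta}\ge(\theta^2+1-\theta)(2-\theta)=1+(1-\theta)^3>1 .$$

*Proof of (8).* Let $\tau$ have density $\frac{35}{96}(1-t^2/9)^3$ on $[-3,3]$, and put $T=\tau^2$. Then $T/9$ has the beta law with parameters $(\frac12,4)$. This gives $\mathbf ET=1$ and

$$\mathbf E(T-1)^2=\frac{16}{11},\qquad\mathbf E(T-1)^3=\frac{448}{143},\qquad\mathbf E(T-1)^4=\frac{1920}{143},$$

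$$h(\tau)=\frac{319}{70}+\log\frac3{70}=\frac12\log(2\pi e)-\Delta,\qquad\Delta<0.01168 .$$

This time define $\theta\in(0,1)$ by $v=8\theta^2/(11(1-\theta))$, and put $\varepsilon=\theta\beta/(2v)$. Then

$$\alpha\beta\varepsilon=\frac\theta2,\qquad\alpha\varepsilon^2=\frac{11(1-\theta)}{32}, \tag{10}$$

so that $\varepsilon<1$. Take $\zeta=\operatorname{sign}(\tau)\arccos e^{-\varepsilon T/2}$.

The map $s\mapsto\operatorname{sign}(s)\arccos e^{-s^2/2}$ has derivative $(s^2/(e^{s^2}-1))^{1/2}$. Also $\log\frac{e^y-1}y\le\frac y2+\frac{y^2}{24}$, and $\mathbf ET^2=27/11$. Hence

$$h(\zeta)\ge h(\tau)+\frac12\log\varepsilon-\frac\varepsilon4-0.052\,\varepsilon^2 . \tag{11}$$

Put

$$P_1=1-0.71\varepsilon+0.87\varepsilon^2\ge0.85,\qquad P_2=1-0.227\varepsilon+0.69\varepsilon^2\ge0.98 .$$

Apply Taylor's formula to $e^{-\varepsilon(T-1)}$. The exponential factor in the remainder is at most $1$ when $T\ge1$. When $T<1$ it is at most $e$, and then $(T-1)^4\le1$. Thus

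$$\mathbf Ee^{-\varepsilon(T-1)}-1\le\frac8{11}\varepsilon^2-\frac{224}{429}\varepsilon^3+\frac{\varepsilon^4}{24}\Big(\frac{1920}{143}+e-1\Big)\le\frac8{11}\varepsilon^2P_1 .$$

Taylor's formula also gives $e^\varepsilon-1-\frac8{11}\varepsilon^2P_1\le\varepsilon P_2$. Since $\beta\le1$ and $\log x\le x-1$,

$$\log\ell-\mathbf E\log\cos^2\zeta=\log\Big(\beta e^\varepsilon+(1-\beta)\mathbf Ee^{-\varepsilon(T-1)}\Big)\le R:=\frac8{11}\varepsilon^2P_1+\beta\varepsilon P_2 .$$

By (10), $\alpha R=\frac{1-\theta}4P_1+\frac\theta2P_2$, and

$$\frac R2+\frac1{24\alpha}=\frac{32\varepsilon^2}{11(1-\theta)}\Big(\frac{1-\theta}8P_1+\frac\theta4P_2+\frac1{24}\Big)\ge\varepsilon^2\Big(0.43+\frac{0.833\,\theta}{1-\theta}\Big).$$

Insert these estimates and (11) in (9), using $-bR=-\alpha R+R/2$. The result is

$$\log m\ge\frac12\log\frac\theta{2\pi v}+\frac{1-\theta}4-\Delta-\kappa_1\varepsilon+\frac{\kappa_2\varepsilon^2}{1-\theta},$$

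where

$$\kappa_1=0.0725+0.064\,\theta,\qquad\kappa_2=0.1605+0.545\,\theta+0.1275\,\theta^2 .$$

Put $\theta_0=11/16$ and $F(\theta)=\log(\theta^2+\theta_0(1-\theta))+1-\theta$. Minimizing the quadratic in $\varepsilon$, we get

$$\log\big(4\pi^2m^4v(v+\tfrac12)\big)\ge F(\theta)-4\Delta-(1-\theta)\frac{\kappa_1^2}{\kappa_2}. \tag{12}$$

It remains to bound the right side. We have $F(\theta_0)>-0.0622$ and

$$F'(\theta)=\frac{(\theta-\theta_0)(2-\theta)}{\theta^2+\theta_0(1-\theta)} .$$

For $\theta\le\theta_0$ the denominator is at most $\theta_0$. So, with $z=\max(\theta_0-\theta,0)$,

$$F(\theta)\ge F(\theta_0)+\frac{21}{22}z^2,\qquad 1-\theta\le\frac5{16}+z .$$

*Case 1: $\theta\ge1/2$.* The concave quadratic $0.0235\kappa_2-\kappa_1^2$ is positive at $1/2$ and at $1$. Hence

$$(1-\theta)\frac{\kappa_1^2}{\kappa_2}-\frac{21}{22}z^2\le0.0235\Big(\frac5{16}+z\Big)-\frac{21}{22}z^2<0.0075 .$$

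*Case 2: $\theta<1/2$.* Comparing coefficients gives $\kappa_1^2\le0.033\kappa_2$. Since $z>3/16$, the same difference is negative.

In both cases the right side of (12) exceeds

$$-0.0622-0.04672-0.0075=-0.11642>\log0.8901 .$$

This proves (8). $\square$

The last two lemmas contain the upper bounds.

**Lemma 4.** *Let $\xi$ be a finite sum of variables $\beta_kG_{1/2}$ with $0<\beta_k\le1$. Then*

$$M^{-2}(G_1+\xi)\ge1+4\operatorname{Var}(\xi).$$

**Proof.** By Lemma 1 with $\gamma=L=1$, it suffices to prove that, for $u,\sigma\ge0$,

$$M^{-2}(G_{1+u}+\sigma Z)\ge M^{-2}(G_{1+u})+2\pi\sigma^2,\qquad M^{-2}(G_{1+u})\ge1+4u . \tag{13}$$

We have $M(G_{1+u})=u^ue^{-u}/\Gamma(1+u)$, which equals $1$ at $u=0$. By Lemma 2,

$$-\frac d{du}\log M(G_{1+u})=\psi(1+u)-\log u\ge\log\Big(1+\frac1{2u}\Big)\ge\frac2{1+4u}.$$

Integration gives the second inequality in (13).

Let $q^*$ be the symmetric decreasing rearrangement of the density of $G_{1+u}$. For $u>0$, the level interval of this density of length $2uy$ has endpoints $uye^{\pm y}/\sinh y$. Therefore $q^*(uy)=q^*(0)e^{-u\chi(y)}$, where

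$$\chi(y)=y\coth y-1+\log\frac{\sinh y}y=\sum_{k\ge1}\Big(\frac{2y^2}{y^2+\pi^2k^2}+\log\Big(1+\frac{y^2}{\pi^2k^2}\Big)\Big).$$

Each term is concave in $y^2$, so $\log q^*(x)$ is convex in $x^2$. This is also true for $u=0$, when $q^*(x)=e^{-2|x|}$.

Let $\varphi_s$ denote the $N(0,s^2)$ density, and choose $s$ so that $\varphi_s(0)=q^*(0)$. Then $\log(q^*/\varphi_s)$ is convex in $x^2$ and vanishes at zero. Both functions have integral one, so for some $x_1$ we have $q^*\le\varphi_s$ on $[-x_1,x_1]$ and $q^*\ge\varphi_s$ outside. For $\sigma>0$ it follows that $\int(q^*-\varphi_s)(\varphi_\sigma-\varphi_\sigma(x_1))\le0$. The Hardy–Littlewood rearrangement inequality now gives

$$M(G_{1+u}+\sigma Z)\le\int q^*\varphi_\sigma\le\int\varphi_s\varphi_\sigma=\big(2\pi(s^2+\sigma^2)\big)^{-1/2}.$$

This is the first inequality in (13). $\square$

**Lemma 5.** *The inequalities (4) hold for $a=0$. They are equalities for $n=2$, and the second is strict for $n\ge3$.*

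**Proof.** The assertions about the second inequality follow from

$$\sum_{j<k}\lambda_j^2\lambda_k^2\le\lambda_1^2\lambda_2^2+(\lambda_1^2+\lambda_2^2)A_3+A_3^2/2 .$$

By the convolution formula [2, (7)], the density of $\lambda_1Z_1^2+\lambda_2Z_2^2$ is $(2\sqrt{\lambda_1\lambda_2})^{-1}\mathbf Ee^{-Sx}$, $x>0$. Here $S$ has the arcsine law on $[1/(2\lambda_1),1/(2\lambda_2)]$, and is constant if $\lambda_1=\lambda_2$. This settles the case $n=2$.

Let $n\ge3$ and $\xi=\sum_{k\ge3}\lambda_kZ_k^2$. For fixed $s\le1/(2\lambda_2)$, the expectation $\mathbf E\,e^{-s(x-\xi)}1_{\{\xi<x\}}$ is the density of $G_1+s\xi$ at $sx$. Lemma 4 applies to $s\xi$, since $2s\lambda_k\le1$, and bounds this density by $(1+8s^2A_3)^{-1/2}$. Hence

$$M(W_0)\le\frac J{2\sqrt{\lambda_1\lambda_2}},\qquad J=\mathbf E(1+U^2)^{-1/2},$$

where $U$ has the arcsine law on $[u_1,u_2]$ and $u_i=\sqrt{2A_3}/\lambda_i$.

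Write $u_i=\tan\phi_i$ and $\kappa=(\phi_2-\phi_1)/2$. In the integral for $J$ substitute

$$U=\tan\Big(\frac{\phi_1+\phi_2}2+\arcsin(\sin\kappa\sin\omega)\Big).$$

Together with the Cauchy–Schwarz inequality, this gives

$$J=\frac{\sqrt{\cos\phi_1\cos\phi_2}}\pi\int_{-\pi/2}^{\pi/2}\frac{d\omega}{\sqrt{1-\sin^2\kappa\sin^2\omega}}\le\sqrt{\frac{\cos\phi_1\cos\phi_2}{\cos\kappa}} .$$

The formula also holds for $\kappa=0$. Since $2\cos^2\kappa\ge1+\cos^22\kappa$,

$$J^{-4}\ge\frac{(1+u_1^2)(1+u_2^2)+(1+u_1u_2)^2}2=1+\frac{(u_1+u_2)^2}2+u_1^2u_2^2 .$$

Multiplying by $\lambda_1^2\lambda_2^2$ gives the first inequality in (4). $\square$

## 4 Proofs of main results

Put $E=\sum_{j<k}\lambda_j^2\lambda_k^2$. Then

$$2E=A_1^2-\sum_k\lambda_k^4\ge A_1A_2,\qquad E\ge\lambda_1^2A_2 . \tag{14}$$

**Proof of Theorem 1.** The upper bound follows from Lemma 5 and (14). It is strict for $n\ge3$. For $n=2$, equality means $2E=A_1A_2$, that is, $\lambda_1=\lambda_2$.

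For the lower bound, scale the weights so that $\lambda_1=1/2$. Then $W_0$ has the law of $G_{1/2}+\xi$, where $\xi$ is as in Lemma 1 with $L=2\lambda_2\le1$ and $v=2A_2\ge L^2/2$. Thus Lemma 3 applies to every $\beta\in[0,L]$. Moreover,

$$4A_1A_2=v(v+\tfrac12),\qquad 4D=v(v+1). \tag{15}$$

By Lemma 1 and (8),

$$16\pi^2M^4(W_0)\,A_1A_2\ge0.8901>16\pi^2(0.274)^4 .$$

For the last assertion, take $\lambda_1=1/2$ and $\lambda_2=\dots=\lambda_n=(2n-2)^{-1/2}$, with $n\ge3$. Then $A_1A_2=3/8$. By (5), as $n\to\infty$,

$$M(W_0)\to M(G_{1/2}+Z)=\frac{\max r}{\sqrt{2\pi}},\qquad r(x)=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-t-(x-t)^2/2}\,dt .$$

For $j=0,1$ put

$$I_j=\int_0^\infty t^{j-1/2}e^{-2t/3-t^2/2}\,dt=\sum_{k\ge0}\frac{(-2/3)^k}{k!}\,\mu_{j+k},\qquad\mu_k=2^{k/2-3/4}\,\Gamma\Big(\frac k2+\frac14\Big).$$

Here $\mu_0=2.155800\ldots$, $\mu_1=1.030448\ldots$ and $\mu_{k+2}=(k+\frac12)\mu_k$. Both series alternate, with terms decreasing in absolute value. The terms with $k\le13$ give

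$$1.6494<I_0<1.6495,\qquad 0.5563<I_1<0.5564 .$$

Therefore

$$r(\tfrac13)=\frac{e^{-1/18}I_0}{\sqrt\pi}<0.88035,\qquad 0<\frac{r'(1/3)}{r(1/3)}=\frac{I_1}{I_0}-\frac13<0.005 .$$

By (B), $r$ is unimodal, so its mode lies to the right of $1/3$. Integration by parts shows that

$$r''+(1+x)r'+(x+\tfrac12)r=0 .$$

Hence $r''\le-\frac56r(\frac13)$ between $1/3$ and the mode, and

$$\max r\le r(\tfrac13)\big(1+\tfrac35\cdot0.005^2\big)<0.8804 .$$

Since $0.8804\,(3/8)^{1/4}/\sqrt{2\pi}<0.2749$, we have $M(W_0)(A_1A_2)^{1/4}<0.2749$ for large $n$. $\square$

**Proof of Theorem 2.** Adding the two inequalities in (14) gives $3E\ge D$, so the upper bound follows from Lemma 5. It is attained for $n=2$ and $\lambda_1=\lambda_2$.

For the lower bound, use the same scaling as above. The proof of (7) bounds its left side below by a number greater than one which depends only on $v$. Lemma 1 and (15) therefore give $16\pi^2M^4(W_0)\,D>1$.

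If all weights equal one, then $D=n^2-1$, and Stirling's formula gives $M(W_0)\sim(4\pi n)^{-1/2}$ as $n\to\infty$. So the lower constant is optimal too. $\square$

**Proof of Theorem 3.** The variable $(Z_k-a_k)^2$ has the law of $Z_k^2+2G_K$, where $K$ is an independent Poisson variable with mean $a_k^2/2$. Thus $W_a$ has the law of $W_0$ plus an independent variable, and $M(W_a)\le M(W_0)$. This gives (4), by Lemma 5, and it transfers the upper bounds in (2) and (3) to $W_a$.

Finally, let $Y$ be as in (1), and take $n\ge2$ with $\lambda_n>0$. In an eigenbasis of the covariance operator, $\|Y\|^2$ is the sum of a variable $W_a$ with weights $\lambda_1,\dots,\lambda_n$ and an independent variable. Apply the upper bound in (2) and let $n$ increase to the rank of the operator. This proves (1) with $c=2^{-3/4}$. A standard normal vector in the plane gives equality. $\square$
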